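# Channel Allocation for IEEE 802.11be Multi-Link Operation: Tight Sample Complexity from Layers to Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Link Operation (MLO) lets each of the $N$ stations of a WiFi 7 network choose among $K$ channel configurations, which gives $K^N$ allocations. Lian, Tong, Zhang and Fu search this space layer by layer. They bound the asymptotic sample complexity by $\sum_h\hat T^h_{\epsilon/N}\log(1/\delta)$, where $\hat T^h$ is the characteristic time of layer $h$. We improve this theorem in two ways.

First, in the layered model of their analysis, we replace $\epsilon/N$ by $\epsilon/\sqrt N$, with a bound that holds at every confidence level. The leading coefficient decreases on every instance. Its worst-case value drops by a factor $N$ and is then exactly optimal.

Second, since layer-wise optimality does not imply global optimality, we give a globally correct algorithm for their carrier-sensing network model. If at most $\alpha$ links can be active together on a channel, it finds an $\epsilon$-optimal allocation with probability $1-\delta$ from $O_\alpha(N^\alpha\epsilon^{-2}\log(N/\delta))$ observations of the total throughput. It needs neither the conflict graphs nor the rates. We show that $\Omega_\alpha(N^\alpha\epsilon^{-2}\log(1/\delta))$ observations are necessary even when the graphs are known.

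## I. Introduction

Under IEEE 802.11be, a station (STA) may contend on several channels at once. Each extra link helps its owner and competes with its neighbors, so the best allocation depends on conflicts and interference that the coordinator does not know. Learning them costs time slots, and the number of slots must grow moderately with the size of the network.

Lian et al. [1] treat this task as a Multi-Armed Bandit (MAB) problem on a tree with one layer per STA. Their BAI-MCTS algorithm combines best-arm identification with Monte Carlo tree search, and settles each layer to accuracy $\epsilon/N$. Their main theorem bounds its stopping time $\tau$ by

$$\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\le\sum_{h=0}^{N-1}\hat T^h_{\epsilon/N}. \tag{1}$$

The right side is of order $KN^3/\epsilon^2$ in the worst case.

This result leaves two questions open. The analysis controls the sum of the losses over the layers, and it is not known whether (1) is the best cost for that guarantee. Moreover, a small sum of layer losses does not exclude an excellent allocation inside a subtree with a poor average. The cost of a global guarantee is therefore also unknown.

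We answer both questions.

- **A smaller layer-wise bound.** Path-Verified Tree Search (PV-TS) keeps the sum of the layer losses at most $\epsilon$ with leading coefficient $\sum_h\hat T^h_{\epsilon/\sqrt N}$ and an explicit polynomial remainder (Theorem 1).
- **Its optimality.** This coefficient is exactly optimal in the worst case. For fixed $K$, the minimax cost is $\Theta(N^2(N+\log(1/\delta))/\epsilon^2)$ (Theorem 2).
- **A global guarantee.** Subspace-Elimination Channel Allocation (SE-CA) returns a globally $\epsilon$-optimal allocation after $O_\alpha(D\epsilon^{-2}\log(D/\delta))$ slots. Here $D=O(N^\alpha)$ counts the transmission states that are not excluded in advance (Theorem 3).
- **Its optimality.** Every globally correct algorithm needs $\Omega_\alpha(D\epsilon^{-2}\log(1/\delta))$ slots (Theorem 4). In particular, (1) is incompatible with global correctness when $\alpha\ge4$ and $N$ is large.

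Section II discusses earlier work. Sections III and IV define the model and the objectives. Sections V and VI present the two algorithms, and Section VII concludes. The proofs are in the appendices.

## II. Related Work

Asymptotically optimal $\epsilon$-best-arm identification is achieved in [2], [3]. The complexity of exact identification at every confidence level was recently settled in [4], and [5] treats minimax trees with unrelated leaves. Applied to allocations, these methods pay for each of the $K^N$ arms. For structured problems, the optimal asymptotic coefficient is the value of a max-min game [6], [7]. That theory does not say how the value grows with $N$, and the finite-confidence bound for Track-and-Stop in [8] contains the fourth power of the number of arms. To our knowledge, Theorem 3 is the first global guarantee for the model of [1], with unknown graphs, that is polynomial in $N$ for fixed $\alpha$.

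Bounding a sum of losses is known to be cheaper than bounding each term. This was shown for top-$k$ selection in [9] and for matroids in [10]. For $N$ unrelated groups of arms, the main term in [10] has the order of our minimax bound, with an additional term growing at least as $\log^2(1/\delta)$. Theorem 1 covers trees, is instance dependent, and has the exact worst-case leading constant. It uses Karnin's explore-then-verify scheme [11] and variance constraints of the kind used in [12].

The throughput model is the ideal Carrier Sense Multiple Access (CSMA) network [13]. If the conflict graphs and access intensities are known, it is a linear bandit [14]. Graphs can be learned by observing individual transmissions [15], but our learner sees one noisy number per slot. Uniform learning of low-degree polynomials is studied in [16], whereas our reward is a ratio with an unknown denominator. Our dimension count is related to the eluder dimension [17] and to the use of linear spans for sparsifying Boolean constraints [18]. The additional steps here are a stability inequality for the throughput and a conversion of noisy measurements into exact linear constraints.

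## III. System Model

### A. Multi-Link Operation

There are $N\ge2$ STAs and $B\ge2$ channels, which operate independently. Each STA selects a set of channels from a family $\mathcal L$ of size $K\ge2$. For the network results, we assume that every channel $b$ has a partner $b'\ne b$ with $\{b'\},\{b,b'\}\in\mathcal L$. The seven configurations of [1] have this property. For an allocation $a\in\mathcal L^N$, let $S_b(a)$ be the set of STAs using channel $b$.

### B. Carrier-Sensing Graph

On each channel, an unknown family $\mathcal F$ lists the sets of STAs that can transmit together. In [1] these are the independent sets of the carrier-sensing graph. We allow any nonempty family closed under taking subsets.

The coordinator knows only that $\mathcal F\subseteq\mathcal I$, where $\mathcal I$ is closed under taking subsets and contains all singletons. Put

$$D=|\mathcal I|,\qquad \alpha=\max_{I\in\mathcal I}|I|.$$

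The basic example is the family of all sets of size at most $\alpha$, for which $D=\Theta_\alpha(N^\alpha)$.

If the STAs of a Basic Service Set (BSS) sense each other, $\alpha$ can be the number of BSSs. In a fixed area with a fixed sensing range, $\alpha$ can be a packing number. In both cases $\alpha$ stays bounded as the network becomes denser.

### C. Throughput Calculation

Fix a channel. Let $\rho_k\in[1/\kappa,\kappa]$ be the access intensity of STA $k$, and write $\rho^I=\prod_{k\in I}\rho_k$. Let $r(I)$ be the total mean rate when exactly the links in $I$ are active, with $r(\emptyset)=0$. The function $r$ is unknown and otherwise arbitrary, so it covers any interference pattern and rate table. If the STAs in $S$ use the channel, its throughput is [1], [13]

$$f(S)=\frac{P(S)}{Q(S)},\qquad P(S)=\sum_{I\in\mathcal F,\,I\subseteq S}\rho^Ir(I),\qquad Q(S)=\sum_{I\in\mathcal F,\,I\subseteq S}\rho^I. \tag{2}$$

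We call any such $f$ a *channel model*. Each channel has its own model, fixed in time. The network throughput is $\mathcal T(a)=\sum_bf_b(S_b(a))$.

## IV. Problem Formulation

Throughout, $\epsilon,\delta\in(0,1)$. Upper bounds hold for independent, centered, 1-sub-Gaussian noise. This covers both unit Gaussian noise and rewards in $[0,1]$. Lower bounds use unit Gaussian noise and means in $[0,1]$. Algorithms must stop almost surely.

### A. The Global Problem

In each slot the coordinator plays an allocation $a$ and observes $\mathcal T(a)$ plus noise. An algorithm is *$(\epsilon,\delta)$-PAC* if, on every network, its output $\hat a$ satisfies $\mathcal T(\hat a)\ge\max_a\mathcal T(a)-\epsilon$ with probability at least $1-\delta$.

In [1], rewards are divided by the optimal throughput. The coordinator does not know that value, so we use a fixed unit. Our upper bounds hold under either convention. Our lower bounds concern learners that are not told the optimal value.

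### B. The Layered Problem

A node at layer $h$ specifies the configurations of the first $h$ STAs. We write $\mathcal C(d)$ for the $K$ children of node $d$. As in the proof of [1, Theorem 1], every non-root node $d$ is treated as an arm with a fixed mean $\mu_d$. In a network, such an arm is obtained by completing $d$ with a fixed random rollout rule. We assume nothing about the means.

Let $a_h$ be the ancestor of the leaf $a$ at layer $h$. The *path loss* of $a$ is

$$R(a)=\sum_{h=1}^N\Big(\max_{c\in\mathcal C(a_{h-1})}\mu_c-\mu_{a_h}\Big).$$

An algorithm is *$(\epsilon,\delta)$-path-correct* if $R(\hat a)\le\epsilon$ with probability at least $1-\delta$ on every tree.

The analysis in [1] obtains this guarantee by adding $N$ losses of at most $\epsilon/N$. It implies global $\epsilon$-optimality whenever $R$ bounds the global gap. That is the case, for example, when each node's mean equals that of its best leaf.

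For $\boldsymbol\mu\in\mathbb R^K$ with gaps $0=\Delta_1\le\dots\le\Delta_K$ to its maximum, the characteristic time with slack $s>0$ is

$$T_s(\boldsymbol\mu)=\min\Big\{\sum_ix_i:\ x>0,\ \frac1{x_1}+\frac1{x_i}\le\frac{(\Delta_i+s)^2}2\ \text{ for } i\ge2\Big\}. \tag{3}$$

This is the quantity used in [1], because the minimum over candidate arms in its definition is attained at a best arm [2], [3]. Let $\hat T^h_s$ be the maximum of $T_s((\mu_c)_{c\in\mathcal C(d)})$ over the nodes $d$ at layer $h$.

By (3), $T_s$ is strictly decreasing in $s$. Also,

$$T_s(\boldsymbol\mu)\le 2(1+\sqrt{K-1})^2/s^2, \tag{4}$$

with equality when all means coincide.

## V. The PV-TS Algorithm

### A. Description

PV-TS first selects a whole path and then tests it with fresh samples. The errors of the $N$ layers in that test are independent, so their variances add. This is why a slack of $\epsilon/\sqrt N$ per layer suffices.

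Fix $\gamma\in(0,1/2]$ and put

$$m=\Big\lceil\frac{64N^2\log(2K)}{\gamma^3\epsilon^2}\Big\rceil,\qquad s=\frac{(1-\gamma)\epsilon}{\sqrt N},\qquad L_j=\log\frac{2^j}\delta .$$

**Algorithm 1 (PV-TS).** Run trials $j=1,2,\dots$ with fresh samples.

1. For $h=1,\dots,N$, sample each child $c$ of $a_{h-1}$ exactly $m$ times, and call its average $\tilde\mu_c$. Let $a_h$ be a child with the largest average. Put $\tilde\Delta_c=\tilde\mu_{a_h}-\tilde\mu_c$.
2. For each $h$, solve (3) with slack $s$ for these $K$ averages, with $a_h$ as arm 1. Call the solution $(x_c)$.
3. Sample each of the $NK$ nodes $\max\{m,\lceil x_cL_j\rceil\}$ more times. Let $\hat\mu_c$ be the average of the new samples. Put $\hat\Delta_c=\hat\mu_{a_h}-\hat\mu_c$ for $c\in\mathcal C(a_{h-1})$.
4. Stop and return $a_N$ if $\sum_h\max_{c\in\mathcal C(a_{h-1})}(\tilde\Delta_c-\hat\Delta_c)\le\gamma\epsilon$.

### B. Theoretical Analysis

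**Theorem 1.** *PV-TS is $(\epsilon,\delta)$-path-correct. On every tree,*

$$\mathbb E[\tau]\le\frac{(1+\gamma)^2}{(1-\gamma)^3}\sum_{h=0}^{N-1}\hat T^h_{\epsilon/\sqrt N}\,\log\frac4\delta+\frac{260\,KN^3\log(2K)}{\gamma^3\epsilon^2}.$$

*In particular, with $\gamma=\min\{1/2,(\log(1/\delta))^{-1/4}\}$,*

$$\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\le\sum_{h=0}^{N-1}\hat T^h_{\epsilon/\sqrt N}. \tag{5}$$

*Proof.* See Appendix A. ∎

**Remark.** For the same node means, (5) is always strictly smaller than (1). On the *flat tree*, where every mean is $1/2$, both bounds take their largest values and their ratio is exactly $N$.

**Theorem 2.** *Let $\epsilon\le1/320$, and consider any $(\epsilon,\delta)$-path-correct algorithms.*

*(a) On the flat tree,*

$$\liminf_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\ge\frac{2(1+\sqrt{K-1})^2N^2}{\epsilon^2}=\sum_{h=0}^{N-1}\hat T^h_{\epsilon/\sqrt N}.$$

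*(b) For each $\delta\le1/200$, some tree has $\mathbb E[\tau]\ge c_0KN^2(N+\log(1/\delta))/\epsilon^2$, where $c_0>0$ is universal.*

*(c) Suppose instead that only leaves are played and that each node's mean is known to be the average of its leaves. Then the limit inferior in (a) is still at least $2(K-1)\lfloor N/2\rfloor^2/\epsilon^2$.*

*Proof.* See Appendix B. ∎

**Remark.** With $\gamma=1/2$, Theorem 1 matches part (b) up to a universal constant and a factor $\log(2K)$ on the term without $\delta$.

## VI. The SE-CA Algorithm

### A. Probing Small Sets

A *measurement of size $n$* of $f_b(S)$ takes $2n$ slots. For $n$ slots, the STAs in $S$ use $\{b,b'\}$ and the others use $\{b'\}$. For $n$ more slots, all STAs use $\{b'\}$. The difference of the two averages has mean $f_b(S)$ and variance proxy $2/n$.

We measure only sets in $\mathcal S=\{S:|S|\le2\alpha\}$. Put

$$W=(1+\kappa)^{2\alpha},\qquad A=(2\kappa)^{2\alpha}W^2.$$

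Every channel model satisfies $1\le Q\le W$ on $\mathcal S$. The next lemma shows that these small sets determine the throughput everywhere, with a loss independent of $N$.

**Lemma 1.** *Let $f,f'$ be channel models, possibly with different feasible families, intensities and rates. If $|f-f'|\le\zeta$ on $\mathcal S$, then $|f-f'|\le A\zeta$ on all sets.*

*Proof.* See Appendix C. ∎

### B. Subspace Elimination

Measuring all of $\mathcal S$ would take order $N^{2\alpha}$ measurements. We reduce this number to $2D$. For now the intensities are known, as protocol parameters.

Suppose that each $J\in\mathcal I$ has been measured, with result $y(J)$. For $S\in\mathcal S$, let $\mathcal I_S=\{I\in\mathcal I:I\subseteq S\}$. For $u\in\mathbb R^{\mathcal I_S}$ and $J\subseteq S$, define

$$Q_u(J)=\sum_{I\in\mathcal I_J}u_I\rho^I,\qquad P_u(S)=\sum_{I\in\mathcal I_S}\sum_{J\subseteq I}(-1)^{|I\setminus J|}Q_u(J)\,y(J). \tag{6}$$

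Both are linear in $u$.

A *pattern at $S$* is a vector $u\in\{0,1\}^{\mathcal I_S}$ with $u_\emptyset=1$. It is a guess at which subsets of $S$ are feasible, and it predicts the throughput $g_u(S)=P_u(S)/Q_u(S)$. The algorithm maintains a linear subspace $\Lambda\subseteq\mathbb R^{\mathcal I}$. A pattern at $S$ *survives* if it equals the restriction $x|_S$ of some $x\in\Lambda$ to $\mathcal I_S$.

The parameters are

$$\Gamma=(4^\alpha+1)!,\qquad C=12(9^\alpha+1)A\Gamma W,\qquad \eta=\frac{\epsilon}{BC},\qquad \xi=(9^\alpha+1)W\eta .$$

Every measurement has size $n=\lceil4\eta^{-2}\log(4BD/\delta)\rceil$.

**Algorithm 2 (SE-CA).** For each channel, do the following.

1. Measure $y(J)$ for every $J\in\mathcal I$. Set $\Lambda=\mathbb R^{\mathcal I}$.
2. While some $S\in\mathcal S$ has surviving patterns $u,v$ with $|g_u(S)-g_v(S)|>2\Gamma\xi$:
   - measure $S$ afresh, with result $z$;
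   - let $U$ be the set of all patterns $u'$ at $S$ with $|P_{u'}(S)-zQ_{u'}(S)|\le\xi$;
   - replace $\Lambda$ by $\{x\in\Lambda:x|_S\in\operatorname{span}U\}$.
3. For each $S\in\mathcal S$, set $\hat f(S)=g_u(S)$ for any surviving pattern $u$.
4. Choose a channel model $f'$ with $|f'-\hat f|\le3\Gamma\xi$ on $\mathcal S$.

Return an allocation that maximizes $\sum_bf'_b(S_b(a))$. If step 3 or step 4 is impossible, return any allocation.

### C. Theoretical Analysis

**Theorem 3.** *(a) SE-CA is $(\epsilon,\delta)$-PAC, and on every run*

$$\tau\le20B^3C^2\,\frac{D}{\epsilon^2}\log\frac{4BD}\delta .$$

*(b) Even if the intensities are unknown within $[1/\kappa,\kappa]$, there is an $(\epsilon,\delta)$-PAC algorithm that satisfies, on every network,*

$$\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\le512B^3A^2W^2\,\frac D{\epsilon^2}.$$

*Proof.* See Appendix C. ∎

**Theorem 4.** *Let $\epsilon\le\alpha^{-2}2^{-\alpha-3}$ and $\delta<1/4$, and let all intensities equal 1.*

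*(a) For every $\mathcal I$ with $D\ge2^{\alpha+4}$ and every $(\epsilon,\delta)$-PAC algorithm, some network has*

$$\mathbb E[\tau]\ge\frac{D}{5\cdot4^\alpha\epsilon^2}\log\frac1{4\delta}.$$

*(b) Let $N=\alpha q+1$ for an integer $q$ with $q^\alpha\ge2^{\alpha+3}$. Consider only networks with $\alpha$ BSSs, each a clique of a known carrier-sensing graph. Let the rates be a known nondecreasing step function of the Signal-to-Interference-plus-Noise Ratio (SINR), so that only the gains are unknown. For a suitable graph and step function, every $(\epsilon,\delta)$-PAC algorithm has, on some such network,*

$$\mathbb E[\tau]\ge\frac{q^\alpha}{(2^\alpha+1)^2\epsilon^2}\log\frac1{4\delta}.$$

*In both parts, the hard network does not depend on $\delta$.*

*Proof.* See Appendix D. ∎

**Remark.** Fix $\alpha$, $\kappa$ and $B$. In the range of Theorem 4(a), the minimax sample complexity is $\Theta(D\epsilon^{-2}\log(1/\delta))$ for every $\delta\le1/D$. Not knowing the graphs then costs only a constant factor.

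For $\alpha\le2$, global optimality has a lower order in $N$ than the worst case of (1). For $\alpha=3$ the orders agree. For $\alpha\ge4$ and large $N$, (4) and Theorem 4(b) show that no PAC algorithm satisfies (1), however the node means are defined.

## VII. Conclusions and Discussions

Testing a whole path at once reduces the worst-case coefficient in the main theorem of [1] by a factor $N$, and no further reduction is possible in the layered model. For global optimality, the exponent of $N$ is the number $\alpha$ of links that can transmit together.

Several limitations remain. The constants in Theorem 3 are large: doubly exponential in $\alpha$ in part (a), and singly exponential in part (b). The theorem determines a growth rate, and we make no claim about performance in small networks. Fitting and maximizing the final model use no samples but may take exponential time. Finally, we have not closed the logarithmic gaps, $\log K$ in Theorem 1 and $\log D$ in Theorem 3, that remain when $\delta$ is constant.

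## Appendix A: Proof of Theorem 1

**Correctness.** Condition on everything before step 3 of trial $j$, and suppose that $R(a_N)>\epsilon$. Let $c_h$ be a child of $a_{h-1}$ with the largest true mean. Put

$$H=\{h:c_h\ne a_h\},\qquad G=\sum_{h\in H}\tilde\Delta_{c_h},\qquad X=\sum_{h\in H}\hat\Delta_{c_h}.$$

Then $\mathbb EX=-R(a_N)<-\epsilon$. Acceptance forces $X\ge G-\gamma\epsilon$, and hence $X-\mathbb EX>G+\sqrt N s$.

By (3) and Minkowski's inequality, $X$ has variance proxy at most

$$\frac1{L_j}\sum_{h\in H}\Big(\frac1{x_{a_h}}+\frac1{x_{c_h}}\Big)\le\frac{\sum_{h\in H}(\tilde\Delta_{c_h}+s)^2}{2L_j}\le\frac{(G+\sqrt Ns)^2}{2L_j}.$$

The last step uses $\tilde\Delta_{c_h}\ge0$. Thus the trial accepts with probability at most $e^{-L_j}=2^{-j}\delta$. Summing over $j$ bounds the error probability by $\delta$.

**Number of trials.** Let $e_h$ be the largest minus the smallest of the $K$ estimation errors at layer $h$ in step 1. Define $e'_h$ in the same way for step 3.

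Given the past, each error $Z$ has variance proxy at most $1/m$, so $\mathbb E\exp(mZ^2/4)\le\sqrt2$. By Jensen's inequality, the expected maximum of $Z^2$ over the $K$ errors is at most $4\log(2K)/m$. Therefore

$$\|e_h\|_2,\ \|e'_h\|_2\le4\sqrt{\log(2K)/m}\le\frac{\gamma^{3/2}\epsilon}{2N}. \tag{7}$$

The statistic in step 4 is at most $\sum_h(e_h+e'_h)$, whose $L^2$ norm is at most $\gamma^{3/2}\epsilon$. By Markov's inequality for its square, a trial rejects with probability at most $\gamma$. Trial $j$ is thus reached with probability at most $\gamma^{j-1}$.

**Cost of a trial.** Put $s_0=\epsilon/\sqrt N$. Let $\boldsymbol\mu$ and $\tilde{\boldsymbol\mu}$ be the true and estimated means of the children of $a_{h-1}$.

Each order statistic moves by an amount between the smallest and the largest error. Hence the sorted gaps satisfy $\Delta_i\le\tilde\Delta_i+e_h$, and

$$\Delta_i+s_0\le\frac{s_0+e_h}{s}\,(\tilde\Delta_i+s).$$

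Rescaling a feasible point of (3) gives $T_s(\tilde{\boldsymbol\mu})\le\big((s_0+e_h)/s\big)^2\,\hat T^{h-1}_{s_0}$. By (7), $\|e_h\|_2\le\gamma s_0$. The expected cost of trial $j$, given that it is reached, is therefore at most

$$2NKm+L_j\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\sum_{h=0}^{N-1}\hat T^h_{s_0}.$$

Multiply by $\gamma^{j-1}$ and sum over $j$. The theorem follows from

$$\sum_j\gamma^{j-1}\le2,\qquad \sum_j\gamma^{j-1}L_j\le\frac{\log(4/\delta)}{1-\gamma},\qquad m\le\frac{65N^2\log(2K)}{\gamma^3\epsilon^2}.\qquad∎$$

## Appendix B: Proof of Theorem 2

We use two published results for unit-variance Gaussian arms.

The first is [6, Theorem 1]. For a problem with finitely many answers, algorithms with error at most $\delta$ satisfy

$$\liminf_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{\log(1/\delta)}\ge\Big(\max_a\max_w\inf_\lambda\tfrac12\sum_dw_d(\mu_d-\lambda_d)^2\Big)^{-1}. \tag{8}$$

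Here $a$ ranges over the answers correct for $\mu$, $w$ over probability vectors on the arms, and $\lambda$ over the instances for which $a$ is wrong.

The second is [19, Lemma 1]. Let $n_d$ count the pulls of arm $d$, and let kl be the binary relative entropy. Every event $E$ determined by time $\tau$ satisfies

$$\tfrac12\sum_d\mathbb E_\mu[n_d](\mu_d-\lambda_d)^2\ge\mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_\lambda(E)\big). \tag{9}$$

By Wald's identity, the left side is the relative entropy between the laws of the two runs.

**Lemma 2.** *Let $\lambda$ be a random instance. Suppose that each fixed answer is wrong for $\lambda$ with probability at least $1/2$, and that $\mathbb E(\lambda_d-\mu_d)^2\le v$ for every arm $d$. Then every algorithm with error at most $\delta$ has $\mathbb E_\mu[\tau]\ge v^{-1}\log(1/(4\delta))$.*

*Proof.* Apply (9) to the event that the output is wrong for $\lambda$, and average over $\lambda$. Joint convexity gives $v\,\mathbb E_\mu[\tau]/2\ge\mathrm{kl}(p,p')$ for some $p\ge1/2$ and $p'\le\delta$. Finally, $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$. ∎

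**Part (a).** Fix $a$ and $w$ in (8). Let $c_h$ be a sibling of $a_h$ of least weight, and let $\omega_h$ be the total weight of $\mathcal C(a_{h-1})$. If some $a_h$ or $c_h$ has weight zero, the infimum is zero. Otherwise, two applications of the Cauchy–Schwarz inequality give

$$V:=\sum_h\Big(\frac1{w_{a_h}}+\frac1{w_{c_h}}\Big)\ge\sum_h\Big(\frac1{w_{a_h}}+\frac{K-1}{\omega_h-w_{a_h}}\Big)\ge\sum_h\frac{(1+\sqrt{K-1})^2}{\omega_h}\ge(1+\sqrt{K-1})^2N^2 .$$

Take $\epsilon'\in(\epsilon,1/2)$. Lower each $\mu_{a_h}$ by $\epsilon'/(Vw_{a_h})$ and raise each $\mu_{c_h}$ by $\epsilon'/(Vw_{c_h})$. The new tree has $R(a)\ge\epsilon'$, and its cost in (8) is $\epsilon'^2/(2V)$. Let $\epsilon'\downarrow\epsilon$.

**Part (b).** We prove the two terms separately.

For the term with $\delta$, let $\eta=4\epsilon/N$. Starting from the flat tree, raise one uniformly random child of each internal node by $\eta$, independently. A fixed path misses the raised child at a $\mathrm{Bin}(N,1-1/K)$ number of layers. Its loss is thus at least $2\epsilon$ with probability at least $1/2$. Lemma 2 with $v=\eta^2/K$ gives, on the flat tree,

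$$\mathbb E[\tau]\ge\frac{KN^2}{16\epsilon^2}\log\frac1{4\delta}.$$

For the other term, let $\eta=160\epsilon/N$. Raise each non-root node of the flat tree by $\eta$, independently with probability $p=1/(8K)\le1/16$. Let $\mathbb P$ be the joint law of the tree and the run. Suppose, for a contradiction, that $\mathbb E[\tau]\le NK/(8\eta^2)$.

For a node $d$, consider the run together with the states of all other nodes. Let $\mathbb P^1_d$ be its law given that $d$ is raised, and $\mathbb P^0_d$ its law given that $d$ is not. Put $k_d=\mathrm{KL}(\mathbb P^0_d\|\mathbb P^1_d)=\eta^2\mathbb E^0_d[n_d]/2$. Since $\mathbb P^0_d\le\frac{16}{15}\mathbb P$, we have

$$\sum_d2k_d\le\frac{2NK}{15}.$$

Squared Hellinger distance is at most relative entropy, so $\big(\sqrt{\mathbb P^0_d(E)}-\sqrt{\mathbb P^1_d(E)}\big)^2\le k_d$ for every event $E$. Hence

$$\mathbb P^i_d(E)\le2\,\mathbb P^{1-i}_d(E)+2k_d\qquad(i=0,1). \tag{10}$$

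Let $F_d$ be the event that the parent of $d$ lies on the output path. Exactly $NK$ of these events occur. By (10), the expected number of raised children of path nodes is

$$\sum_dp\,\mathbb P^1_d(F_d)\le p\Big(\frac{32}{15}+\frac2{15}\Big)NK<\frac N3 .$$

So on average at least $2N/3$ internal nodes of the path have no raised child.

Let $E_d$ be the event that $F_d$ occurs, $d$ is off the path, and no sibling of $d$ is raised. Then $\sum_d\mathbb P(E_d)\ge(K-1)\cdot2N/3\ge NK/3$. By (10), $\mathbb P(E_d)\le2\mathbb P^1_d(E_d)+2k_d$. It follows that $\sum_d\mathbb P^1_d(E_d)\ge NK/10$.

Each raised node $d$ for which $E_d$ occurs causes a loss $\eta$, and these nodes lie in distinct layers. Therefore

$$\mathbb ER(\hat a)\ge\eta pNK/10=2\epsilon.$$

However, path-correctness and $R\le N\eta$ give $\mathbb ER(\hat a)\le\epsilon+160\delta\epsilon<2\epsilon$. This contradiction shows that some tree has $\mathbb E[\tau]\ge KN^3/(204800\,\epsilon^2)$. The larger of the two lower bounds gives (b).

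**Part (c).** Now $w$ in (8) is a distribution on the leaves. Let $c_h$ be the sibling of $a_h$ whose subtree has least weight. These $N$ subtrees are disjoint and have total weight at most $1/(K-1)$.

Shift all leaves below $c_h$ by $(-1)^h\eta$. The mean of $a_h$ moves by $\eta\sum_{i>h}(-1)^iK^{h-i}$, which is nonpositive for even $h$. So $R(a)\ge\eta\lfloor N/2\rfloor$, at a cost of at most $\eta^2/(2(K-1))$ in (8). Let $\eta\downarrow\epsilon/\lfloor N/2\rfloor$. ∎

## Appendix C: Proof of Theorem 3

**Proof of Lemma 1.** Mark the data of $f'$ by primes, and put $\Phi=PQ'-P'Q=(f-f')QQ'$. Expanding (2) gives

$$\Phi(S)=\sum_{J\subseteq S}\phi(J),\qquad Q(S)Q'(S)=\sum_{J\subseteq S}\psi(J),$$

where

$$\phi(J)=\sum_{I\cup I'=J}\rho^I\rho'^{I'}\big(r(I)-r'(I')\big),\qquad\psi(J)=\sum_{I\cup I'=J}\rho^I\rho'^{I'} .$$

Both sums run over $I\in\mathcal F$ and $I'\in\mathcal F'$.

If no such pair has union $J$, then $\phi(J)=\psi(J)=0$. Otherwise $|J|\le2\alpha$ and $\psi(J)\ge\kappa^{-2\alpha}$. In that case Möbius inversion gives

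$$|\phi(J)|\le\sum_{J'\subseteq J}|\Phi(J')|\le4^\alpha W^2\zeta\le A\zeta\,\psi(J).$$

Summing over $J\subseteq S$ yields $|\Phi(S)|\le A\zeta\,Q(S)Q'(S)$ for every set $S$. ∎

The next lemma lets us replace an approximate constraint by an exact one.

**Lemma 3.** *Let $U\subseteq\{0,1\}^k$, and let $\ell$ be a linear functional with $|\ell|\le\xi$ on $U$. Then $|\ell(v)|\le(k+1)!\,\xi$ for every $v\in\{0,1\}^k\cap\operatorname{span}U$.*

*Proof.* We may assume that $v\ne0$. Choose a basis $u_1,\dots,u_d\in U$ of the span, and write $v=\sum_i\beta_iu_i$. Restrict to $d$ coordinates on which the basis is linearly independent. By Cramer's rule, each $\beta_i$ is the determinant of a $0/1$ matrix divided by a nonzero integer. Hence $\sum_i|\beta_i|\le d\cdot d!\le(k+1)!$. ∎

**Part (a), sample count.** Consider one pass of step 2. One of the two predictions, say $g_u(S)$, differs from $z$ by more than $\Gamma\xi$. The functional $\ell(x)=P_x(S)-zQ_x(S)$ is linear, and $|\ell(u)|>\Gamma\xi$ because $Q_u(S)\ge1$.

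Since $|\mathcal I_S|\le4^\alpha$, Lemma 3 shows that $u\notin\operatorname{span}U$. But $u$ is the restriction of a vector in $\Lambda$. So the update strictly reduces $\dim\Lambda$, whatever the noise.

There are thus at most $D$ passes, and at most $2D$ measurements, per channel. Hence $\tau\le4BDn$, which gives the stated bound.

**Part (a), correctness.** Given the past, a measurement errs by more than $\eta$ with probability at most $2e^{-n\eta^2/4}\le\delta/(2BD)$. So with probability at least $1-\delta$, all measurements are accurate to within $\eta$. Assume this event, and fix a channel.

Let $x^\star\in\{0,1\}^{\mathcal I}$ be the indicator of $\mathcal F$. For $S\in\mathcal S$, put $u^\star=x^\star|_S$. Then $Q_{u^\star}=Q$ on the subsets of $S$. Möbius inversion of (2) gives

$$P(S)=\sum_{I\in\mathcal I_S}\sum_{J\subseteq I}(-1)^{|I\setminus J|}Q(J)f(J).$$

This sum has at most $3^{2\alpha}$ terms. Comparing it with (6),

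$$|P_{u^\star}(S)-Q(S)f(S)|\le9^\alpha W\eta .$$

Two consequences follow. First, $|g_{u^\star}(S)-f(S)|\le\xi$. Second, whenever step 2 measures $S$, we have $|P_{u^\star}(S)-zQ(S)|\le\xi$, so $u^\star\in U$. Hence $x^\star$ never leaves $\Lambda$, and the true pattern survives at every $S$.

When the loop ends, all surviving predictions at $S$ are within $2\Gamma\xi$ of $g_{u^\star}(S)$. Thus $|\hat f-f|\le3\Gamma\xi$ on $\mathcal S$. Step 4 is therefore feasible, and its output satisfies $|f'-f|\le6\Gamma\xi$ on $\mathcal S$.

By Lemma 1, $|f'-f|\le6A\Gamma\xi=\epsilon/(2B)$ on all sets. The throughput of every allocation is thus estimated to within $\epsilon/2$, and the maximizer is $\epsilon$-optimal.

**Part (b).** We use the Kiefer–Wolfowitz theorem [20] in the following form. For a $d$-dimensional space of real functions on a finite set, there is a distribution $\pi$ such that $\max|v|\le\sqrt d\,\|v\|_\pi$ for every $v$ in the space. Here $\|\cdot\|_\pi$ is the $L^2(\pi)$ norm.

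Put $t=\epsilon/(4BAW\sqrt{2D})$ and $L'_j=\log(2^jB/\delta)$. Choose $n_0$, independent of $\delta$, such that measurements of all of $\mathcal S$ of size at least $n_0$ are all accurate to within $t/4$ with probability at least $3/4$. On each channel, run trials $j=1,2,\dots$ until one accepts.

1. Measure all of $\mathcal S$ with size $n_0$. Choose a channel model $f'$ within $t/4$ of all the results, and reject if there is none.
2. Take $\pi$ for the span of the $2D$ functions $\mathbf 1\{I\subseteq S\}$ and $f'(S)\mathbf 1\{I\subseteq S\}$ of $S\in\mathcal S$, where $I\in\mathcal I$.
3. Measure each $S$ afresh with size $\max\{n_0,\lceil4\pi_SL'_j/t^2\rceil\}$, with results $y$. Accept $f'$ if $\|y-f'\|_\pi\le t$.

If both rounds of measurements are accurate, then $f'$ exists and $|y-f'|\le3t/4$ on $\mathcal S$. So each trial accepts with probability at least $1/2$. Trial $j$ uses at most $4n_0|\mathcal S|+8L'_j/t^2$ slots. The limit superior in the theorem is therefore at most $16B/t^2$, which is the stated value.

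For correctness, condition on $f'$ and $\pi$, and suppose that $\|f'-f\|_\pi>2t$. Put $e=(f'-f)/\|f'-f\|_\pi$. Acceptance forces $\langle y-f,e\rangle_\pi>t$. This variable is centered with variance proxy at most $t^2/(2L'_j)$, so acceptance has probability at most $e^{-L'_j}$. With probability at least $1-\delta$, every accepted model thus has $\|f'-f\|_\pi\le2t$.

The function $(f-f')Q=P-f'Q$ lies in the span used in step 2. Since $1\le Q\le W$ on $\mathcal S$, we get $|f-f'|\le2tW\sqrt{2D}$ on $\mathcal S$. Lemma 1 gives $|f-f'|\le\epsilon/(2B)$ on all sets. Returning a maximizer of the fitted throughput completes the proof, as in part (a). ∎

## Appendix D: Proof of Theorem 4

Give every channel except the first the rate zero, so that the reward depends only on $S=S_1(a)$. Fix a STA $o$. On the first channel, take a feasible family $\mathcal F$ in which $\{o\}$ is the only member containing $o$.

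In the base network, $r(\{o\})=1$ and $r(I)=1/2$ for all other nonempty $I\in\mathcal F$. By (2), its throughput is

$$f^0(S)=\frac12-\frac{\mathbf 1\{o\notin S\}}{2Q(S)}.$$

Let $\mathcal J\subseteq\mathcal F\setminus\{\emptyset,\{o\}\}$ satisfy $|\mathcal J|\ge2^{\alpha+2}+4$, and put $\sigma=2\epsilon(2^\alpha+1)\le1/(2\alpha^2)$. For $J\in\mathcal J$, form an alternative network by increasing $r(J)$ by $\sigma$. Its throughput is

$$f^J(S)=f^0(S)+\frac{\sigma\mathbf 1\{J\subseteq S\}}{Q(S)}\in[0,1].$$

Since $Q(J\cup\{o\})=2^{|J|}+1$, its optimal value is at least $1/2+2\epsilon$.

A set $S$ can thus be $\epsilon$-optimal for $f^J$ only if $J\subseteq S$ and $Q(S)\le\sigma/\epsilon=2^{\alpha+1}+2$. At most $Q(S)-1$ members of $\mathcal J$ lie inside $S$. So each output is correct for at most half of the alternatives.

For uniform $J\in\mathcal J$ and every $S$,

$$\mathbb E\big(f^J(S)-f^0(S)\big)^2\le\frac{\sigma^2(Q(S)-1)}{|\mathcal J|\,Q(S)^2}\le\frac{\sigma^2}{4|\mathcal J|}.$$

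Lemma 2 now gives, on the base network,

$$\mathbb E[\tau]\ge\frac{|\mathcal J|}{(2^\alpha+1)^2\epsilon^2}\log\frac1{4\delta}. \tag{11}$$

**Part (a).** Let $\mathcal J$ consist of all nonempty members of $\mathcal I$ that avoid $o$, and let $\mathcal F=\mathcal J\cup\{\emptyset,\{o\}\}$. Since $\mathcal I$ is closed under taking subsets, $|\mathcal J|\ge D/2-1\ge15D/32$. This is at least $2^{\alpha+2}+4$. The claim follows from (11) and $(2^\alpha+1)^2\le\frac94\cdot4^\alpha$.

**Part (b).** Place $q$ STAs in each BSS, and add $o$ to the first BSS. Two STAs conflict exactly when they share a BSS or one of them is $o$. Let $\mathcal J$ be the $q^\alpha$ sets that avoid $o$ and contain one STA from each BSS. It remains to realize the rates above through the SINR.

Set all transmit powers and noise powers to 1. In the base network, every STA has power gain 1 to every access point, except that $o$ has gain 2. Then $o$ has SINR 2, and each link in any other state $I$ has SINR $1/|I|$.

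A link receives the rate of the highest threshold that its SINR reaches, and zero if it reaches none. For a small $t>0$, use the following table.

| Threshold | Rate |
|---|---|
| $1/j$, for $j=1,\dots,\alpha$ | $1/(2j)$ |
| $\theta=\dfrac{1+t}{1+(\alpha-1)(1-t)}$ | $1/(2\alpha)+\sigma$ |
| $2$ | $1$ |

The threshold $\theta$ lies just above $1/\alpha$, and the table is nondecreasing because $\sigma\le1/(2\alpha^2)$. It gives exactly the rates of the base network. On the other channels, choose gains too weak to reach any threshold.

For $J=\{v_1,\dots,v_\alpha\}$ with $v_i$ in BSS $i$, change only the gains to the first access point. Give $v_1$ the gain $1+t$, and give $v_2,\dots,v_\alpha$ the gain $1-t$.

Only SINRs at that access point change, each by a factor between $1$ and $(1+t)/(1-t)$. For small $t$, the only threshold that can be crossed is $\theta$, and only in a state of size $\alpha$. Crossing it requires the increased signal and all $\alpha-1$ reduced interferers, so it happens exactly in state $J$.

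Thus $r(J)$ increases by $\sigma$ and no other rate changes. The bound (11) applies with $|\mathcal J|=q^\alpha$. ∎
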